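# Minimax Regret for Non-Stationary Latent Auto-Regressive Bandits

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. This paper introduces Latent AR Cross-Checking (LARC), an algorithm for bandits with $A$ actions whose mean rewards follow a latent auto-regressive (AR) state of unknown order $k$. Its dynamic regret exceeds that of the best policy with known parameters by $\tilde O(R\sqrt{(A+k)T}+(A+k)\Delta)$. Here $R$ is the one-step prediction noise and $\Delta$ is the largest gap between actions.

   **Context:** The bound of Trella et al. (2025) needs a stable state, and its linear term is finite only for $k=1$. With memory length $s$, it also has a bias term and a learning term of order $RsA^{3/2}\sqrt T$.

2. We show that the rate $\sqrt{(A+k)T}$ is minimax optimal up to logarithmic factors.

   **Context:** The $\sqrt{AT}$ part of the lower bound is classical. We add the dependence on $k$.

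3. We show that any forecaster with cumulative error $\mathcal E$ yields a learning term $\tilde O(R\sqrt{(A+\mathcal E)T})$.

   **Context:** General reductions to regression pay $\sqrt{A\,\mathcal E\,T}$ (Foster & Rakhlin, 2020). Our optimal forecaster takes exponential time. A polynomial-time forecaster gives $\tilde O(RA\sqrt{sT})$, plus bias.

## Abstract

In a latent auto-regressive bandit, the mean reward of each of $A$ actions is an unknown affine function of a hidden AR process of order $k$. Some regret against the dynamic oracle is unavoidable even when the parameters are known. We determine the additional price of not knowing them: over $T$ steps, its minimax order is $\sqrt{(A+k)T}$ up to logarithmic factors. The upper bound holds with high probability, does not use knowledge of $k$, and requires neither stability nor mixing. Our algorithm uses coin flips between two actions to check whether their reward forecasts correspond to the same latent value. These checks are valid however poor the forecasts are. Because the best mean reward is a convex function of one variable, only $\tilde O(A)$ pairs are ever checked.

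## 1 Introduction

In a non-stationary multi-armed bandit (MAB), the best action changes over time. Most guarantees for this problem limit how much, or how often, the means may change (Garivier & Moulines, 2011; Besbes et al., 2014). Trella et al. (2025) replace such a limit by a model in which one hidden AR process drives all the means. Their example is mobile health, where the hidden quantity is the burden on a user.

Their main result (Theorem 4.2) concerns LARL, a version of LinUCB that uses the last $s$ actions and rewards as its context. Suppressing logarithms, parameter norms and bias, and applying the usual elliptical potential estimate, their regret bound is

$$
\max_a|\beta_a|\,\sigma_z\sqrt{\frac{k}{1-\sigma_{\max}(\Gamma)^2}}\;T\;+\;R\,sA^{3/2}\sqrt T. \tag{1}
$$

Here $\beta_a$ is the slope of action $a$, $\sigma_z^2$ is the state noise variance, and $\Gamma$ is the companion matrix of the process.

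For $k\ge2$, one row of $\Gamma$ is a unit vector, so $\sigma_{\max}(\Gamma)\ge1$ and the first term gives no bound. In the second term, $s$ must exceed the memory of the Kalman filter to control the bias. That memory can be arbitrarily long even when $k=1$.

**Contributions.** We propose LARC (Algorithm 1). Its regret bound (Theorem 4.4) replaces the first term of (1) by the regret of the optimal policy with known parameters. It replaces the second by $R\sqrt{(A+k)T}$, plus the cost of $\tilde O(A+k)$ arbitrary steps, and it has no bias term. Theorem 4.6 shows that this rate is optimal up to logarithms. Corollary 4.5 gives a polynomial-time version, which improves the learning term of (1) by a factor $\sqrt{sA}$.

## 2 Related Works

### 2.1 Non-Stationary Bandits With Latent States

The closest work is Trella et al. (2025). We use their model, their regret, and their idea of comparing with an agent that runs the true Kalman filter. The abstract of an earlier preprint of that paper announced regret $\tilde O(k\sqrt T)$ for known $k$; the published theorem is (1).

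Their reduction builds on Gornet et al. (2022), where side observations of the state are available. Gornet & Sinopoli (2024) drop the side observations and prove a bound linear in $T$. Gornet et al. (2025) analyze greedy play on Kalman predictions. Li & Stoltz (2026) treat finite hidden Markov chains with observed contexts, and Jin et al. (2026) combine lagged rewards with probes of several actions. In Bacchiocchi et al. (2024), the auto-regressive quantity is the observed reward. None of these works gives the minimax rate for the present model.

### 2.2 Forecasting and Randomized Comparisons

When outputs are fully observed, one can compete with the Kalman predictor at polylogarithmic cost (Tsiamis & Pappas, 2020; Ghai et al., 2020). SquareCB (Foster & Rakhlin, 2020) converts prediction guarantees into bandit guarantees. For a model with order $A+k$ parameters it leads to $\sqrt{A(A+k)T}$. Removing the extra $\sqrt A$ is the main difficulty here.

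We borrow several tools:

- Randomizing actions to cancel an unknown common term comes from Greenewald et al. (2017) and Krishnamurthy et al. (2018). There the term is additive; here each action scales it by an unknown slope.
- Scanning accuracy levels follows Auer (2002), and comparing challengers with an incumbent recalls Yue et al. (2012).
- Down-weighting high-leverage observations follows He et al. (2022).
- Our forecaster is a standard Bayesian mixture, analyzed in the manner of Yang & Barron (1999) and Zhang (2006).

The new steps are the confidence bound of Lemma 4.1 and the pair count of Lemma 4.2.

## 3 Problem Setting

### 3.1 Notation

We write $\|v\|_V^2=v^\top Vv$. The relation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. The symbol $\tilde O$ hides powers of the logarithm $L$ defined in (2). Throughout, $A=|\mathcal A|\ge2$, $k\ge1$, $T\ge A+k$ and $\delta\in(0,1)$.

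### 3.2 Latent Auto-Regressive Bandits

**Definition 3.1** (Trella et al., 2025). The initial state $\vec z_0=(z_0,\dots,z_{1-k})$ is Gaussian, possibly degenerate. At each step $t=1,\dots,T$, the agent picks $a_t\in\mathcal A$ and sees only $r_t$, where

$$
z_t=\gamma_0+\sum_{j=1}^k\gamma_jz_{t-j}+\xi_t,\qquad y_t=z_t+v_t,\qquad r_t=\mu_{a_t}+\beta_{a_t}y_t .
$$

The variables $\vec z_0$, $\xi_t\sim\mathcal N(0,\sigma_z^2)$ and $v_t\sim\mathcal N(0,\sigma_r^2)$ are all independent.

The original definition draws a separate noise of variance $\beta_a^2\sigma_r^2$ for each action. Only one reward is seen per step, so every policy has the same law in both descriptions. Ours runs all policies on one probability space.

Rescaling the latent state changes nothing observable, so we normalize $\max_a|\beta_a|=1$. Put

$$
\ell_a(x)=\mu_a+\beta_ax,\qquad f(x)=\max_a\ell_a(x),\qquad \mathrm{gap}_a(x)=f(x)-\ell_a(x).
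$$

Each $\mathrm{gap}_a$ is nonnegative, convex and 2-Lipschitz.

Let $\mathcal F_t$ be generated by $\vec z_0$, $y_1,\dots,y_t$ and the agent's randomization through step $t$. Define

$$
m_t=\mathbb E[z_t\mid\mathcal F_{t-1}],\qquad \eta_t=y_t-m_t .
$$

Then $\eta_t\sim\mathcal N(0,\sigma_t^2)$ for a deterministic $\sigma_t\ge\sigma_r$, independently of $\mathcal F_{t-1}$ and $a_t$.

### 3.3 Assumptions

The agent knows numbers $H\ge2$ and $R\le H$ with the following properties.

**Assumption 3.2** (Size). All $|\gamma_j|$ and $|\mu_a|$ are at most $H$. All $|\beta_a|$, $\sigma_z$ and $\sigma_r$ lie in $[1/H,H]$. For $1-k\le t\le T$, $\mathbb Ez_t^2\le H^2$.

**Assumption 3.3** (Prediction Noise). For all $t\le T$, $\sigma_t\le R$.

We set

$$
\Lambda=10HT/\delta,\qquad L=4\log\Lambda,\qquad \lambda=R^2\Lambda^{-4}. \tag{2}
$$

The number $H$ enters our theorem only through $L$. Any fixed non-explosive process with nonzero slopes and variances admits an $H$ polynomial in $T$, so unit roots are allowed.

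Assumption 3.3 holds with the constant used for LARL, $R^2=P_{11}+\sigma_r^2$, where $P$ is the steady-state prediction covariance. Indeed, given $\vec z_0$, the Riccati recursion starts at $\mathrm{diag}(\sigma_z^2,0,\dots,0)\preceq P$, and the Riccati map is monotone.

### 3.4 Regret

The regret against the dynamic oracle, which sees $z_t$, is

$$
\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathrm{gap}_{a_t}(z_t).
$$

The *Kalman agent* $\pi_{\rm KF}$ knows all parameters. It recovers each $y_t$ from $r_t$, computes $\tilde z_t=\mathbb E[z_t\mid y_1,\dots,y_{t-1}]$, and plays $\tilde a_t\in\arg\max_a\ell_a(\tilde z_t)$. The following elementary fact makes it the right benchmark.

**Lemma 3.4** (Known Parameters). *Every policy $\pi$, including one that knows the parameters, satisfies $\mathbb E\,\mathrm{Regret}(T;\pi)\ge\mathbb E\,\mathrm{Regret}(T;\pi_{\rm KF})$. Moreover,*

$$
\mathbb E\,\mathrm{Regret}(T;\pi_{\rm KF})=\sum_{t=1}^T\mathbb E[f(z_t)-f(\tilde z_t)]\le\sqrt{\frac2\pi}\sum_{t=1}^T\frac{\mathrm{Var}(z_t-\tilde z_t)}{\sqrt{\mathrm{Var}(z_t)}} .
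$$

*Proof.* See Appendix A.1.

### 3.5 Reduction to Forecasting

A *forecaster* maps past actions and rewards to numbers $u_t(a)\in[-2\Lambda,2\Lambda]$, one per action. Each forecast corresponds to an *implied state*

$$
x_t(a)=\frac{u_t(a)-\mu_a}{\beta_a}\in[-\Lambda^2,\Lambda^2],
$$

which the agent cannot compute. We score the forecaster only on the action played:

$$
e_t=m_t-x_t(a_t),\qquad \mathcal E=\sum_{t=1}^T\min\{1,e_t^2/R^2\}.
$$

**Mixture forecaster.** A *grid model* of order $k'$ specifies $\gamma_0,\dots,\gamma_{k'}$, a deterministic initial state, $\sigma_z,\sigma_r>0$, and all $\mu_a$ and $\beta_a\neq0$. Every entry lies in $\Lambda^{-4}\mathbb Z\cap[-\Lambda,\Lambda]$. The prior draws $k'$ uniformly from $\{1,\dots,T\}$ and then a uniform grid model of that order. The forecast $u_t(a)$ is the median of the posterior predictive law of the reward of $a$, clipped to $[-2\Lambda,2\Lambda]$.

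**Lemma 3.5** (Mixture Forecaster). *Under any policy, with probability at least $1-\delta/2$, $\mathcal E\lesssim(A+k)L$.*

*Proof.* See Appendix A.3.

**Ridge forecaster.** Fix $1\le s\le T$. Let $\Phi_t\in\mathbb R^{2sA+1}$ be the context of LARL. Its entries are $1$, $\mathbb I[a_{t-i}=a]$ and $r_{t-i}\mathbb I[a_{t-i}=a]$, for $1\le i\le s$ and $a\in\mathcal A$, with zeros for steps before the first. For each action, regress its past rewards on their contexts with ridge parameter $\lambda$, and clip the prediction to $[-2\Lambda,2\Lambda]$.

**Lemma 3.6** (Ridge Forecaster). *Fix any vectors $\theta_a$ with $\|\theta_a\|\le\Lambda$, and define the bias $b_t=(\ell_{a_t}(m_t)-\Phi_t^\top\theta_{a_t})/\beta_{a_t}$. Under any policy, with probability at least $1-\delta/2$,*

$$
\mathcal E\lesssim sA^2L^2+R^{-2}\sum_tb_t^2 .
$$

*Proof.* See Appendix A.4.

## 4 Cross-Checking Algorithm for Latent AR Bandits

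A small $\mathcal E$ says nothing about actions that are not played. Suppose, however, that all implied states $x_t(a)$ were equal. Then an accurate forecast for the played action would make every forecast accurate, and greedy play would be safe. LARC therefore explores only to verify that implied states agree. It asks for less precision from actions that look worse.

For each ordered pair $(c,a)$ of distinct actions, LARC keeps a *record* $(V,g_c,g_a)$, with $V\in\mathbb R^{3\times3}$ and $g_c,g_a\in\mathbb R^3$. An empty record is $(\lambda I,0,0)$. At step $t$, the current record of the pair defines

$$
\phi_t=(1,u_t(c),u_t(a))^\top,\qquad q_t=\|\phi_t\|_{V^{-1}}^2,\qquad \omega_t=\min\Big\{1,\frac1{8Lq_t}\Big\},
$$

$$
w_t(c,a)=\sqrt{q_t}\,\Big(8\|g_c\|_{V^{-1}}+8\|g_a\|_{V^{-1}}+36RL\Big). \tag{3}
$$

Let $N=\lceil5L^3\rceil$, $\tau=4R\sqrt L$ and $\varepsilon_j=4\Lambda2^{-j}$. Let $J$ be the least integer with $\varepsilon_J\le R/\sqrt T$. Then $\varepsilon_J\ge1/\Lambda$ and $J\lesssim L$.

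> **Algorithm 1: Latent AR Cross-Checking (LARC)**
>
> **Inputs:** $T,\delta,H,R$ and a forecaster.
>
> **Warm-up.** Cut the first $2AN$ steps into blocks of two. Assign $N$ blocks to each action uniformly at random, and play the assigned action twice in each block. Let $G_a$ be the geometric mean of $|r_{2i}-r_{2i-1}|$ over the blocks $i$ of action $a$. Set $\hat\beta_a=G_a/\max_{a'}G_{a'}$.
>
> Start with empty records and empty lists of *hubs* $\mathcal C_0,\dots,\mathcal C_J$. At each later step $t$:
>
> 1. Let $\hat a$ maximize $u_t$. Set $S_j=\{a:u_t(a)\ge u_t(\hat a)-\varepsilon_j\}$ for $j\ge0$.
> 2. For $j=0,\dots,J$:
>    - If $\mathcal C_j\cap S_j$ is empty, add $\hat a$ to $\mathcal C_j$.
>    - Take $c\in\mathcal C_j\cap S_j$.
>    - If some $a\in S_j\setminus\{c\}$ has $w_t(c,a)>\varepsilon_j/16$, *test* $(c,a)$ and end the step. Otherwise level $j$ is *passed*.
> 3. If every level is passed, play $\hat a$.
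>
> **Test of $(c,a)$.** Choose $a_t\in\{c,a\}$ by a fair coin, and set $d_t=(r_t-u_t(a_t))/\hat\beta_{a_t}$.
> - If $|d_t|>\tau$, *reset* the record of the pair to empty.
> - Otherwise *store* the step: $V\leftarrow V+\omega_t\phi_t\phi_t^\top$ and $g_{a_t}\leftarrow g_{a_t}+\omega_td_t\phi_t$.

Ties are broken by a fixed rule. Apart from the forecaster, each step after the warm-up takes $O(AL)$ arithmetic operations.

### 4.1 Confidence Bound

**Lemma 4.1** (Confidence Bound for Implied States). *For any forecaster, with probability at least $1-\delta/5$, every step $t$ after the warm-up and every pair satisfy*

$$
|x_t(c)-x_t(a)|\le w_t(c,a). \tag{4}
$$

*Proof.* See Appendix A.5.

Each tested pair has its own learning cost, and paying for all $A^2$ pairs would give $A\sqrt T$. Reusing hubs prevents this.

**Lemma 4.2** (Few Pairs). *If (4) holds throughout, the number of distinct pairs ever tested is $\lesssim AL^2$.*

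*Proof.* See Appendix A.6.

### 4.2 Regret Bound

A forecast error enlarges the width of only the pair being tested. The errors of the forecaster are therefore shared among the pairs, and are not charged in full to each. This is why $A$ and $\mathcal E$ add.

**Lemma 4.3** (Additive Reduction). *For any forecaster, put $M=\mathcal E+AL^2$ and $\Delta=\max_{1\le t\le T}\max_a\mathrm{gap}_a(z_t)$. With probability at least $1-\delta/2$,*

$$
\mathrm{Regret}(T;\pi_{\rm LARC})-\mathrm{Regret}(T;\pi_{\rm KF})\lesssim R\sqrt{L^3MT}+L^2M\Delta .
$$

*Proof.* See Appendix A.7.

**Theorem 4.4.** *Suppose Assumptions 3.2 and 3.3 hold, and run Algorithm 1 with the mixture forecaster. There is an absolute constant $C$ such that, with probability at least $1-\delta$,*

$$
\mathrm{Regret}(T;\pi_{\rm LARC})\le\mathrm{Regret}(T;\pi_{\rm KF})+CL^{5/2}R\sqrt{(A+k)T}+CL^4(A+k)\Delta .
$$

*Proof.* Lemma 3.5 gives $M\lesssim(A+k)L^2$. Insert this in Lemma 4.3. ∎

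By Lemma 3.4, no policy improves on the first term in expectation. The second term is the cost of learning, and it involves no mixing time, filter memory or stability margin. The third is the cost of $\tilde O(A+k)$ steps on which any action may be played.

The theorem also gives sub-linear dynamic regret in cases where the state noise does not vanish. Let $z_t$ be a random walk from $0$, with $\sigma_z=\sigma_r=1$ and fixed actions. Then $R=O(1)$ and $\Delta=\tilde O(\sqrt T)$, while Lemma 3.4 bounds the expected regret of $\pi_{\rm KF}$ by $O(\sqrt T)$. With $\delta=T^{-2}$, the whole expected dynamic regret is $\tilde O(A\sqrt T)$.

Evaluating the mixture directly takes exponential time. Lemmas 3.6 and 4.3 together give an efficient alternative.

**Corollary 4.5.** *With the ridge forecaster, Algorithm 1 runs in polynomial time. Let $\mathcal B=\sum_tb_t^2$, with $b_t$ as in Lemma 3.6. With probability at least $1-\delta$, its regret exceeds that of $\pi_{\rm KF}$ by*

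$$
\tilde O\Big(RA\sqrt{sT}+\sqrt{\mathcal BT}+(sA^2+\mathcal B/R^2)\Delta\Big).
$$

### 4.3 Lower Bound

**Theorem 4.6.** *For all $A\ge2$, $k\ge1$, $T\ge A+k$ and every policy $\pi$, there is a stable environment satisfying Assumptions 3.2 and 3.3 with $H=R=3$ in which*

$$
\mathbb E\,\mathrm{Regret}(T;\pi)-\mathbb E\,\mathrm{Regret}(T;\pi_{\rm KF})\gtrsim\sqrt{\Big(A+\frac{k}{\log T}\Big)T}.
$$

*Proof.* See Appendix A.8.

To compare the two theorems, take $\delta=T^{-2}$ in Theorem 4.4. The regret has root mean square $\lesssim HT$, so the failure event contributes $\lesssim H$ in expectation. Since each $z_t$ is Gaussian, $\mathbb E\Delta\lesssim H\sqrt{\log T}$. Hence, for fixed $H\ge R\ge3$, **the minimax excess regret is $\tilde\Theta(\sqrt{(A+k)T})$ for all $T\ge A+k$.**

## 5 Conclusion and Future Work

The optimal dynamic regret of a latent AR bandit is the regret of the Kalman agent plus a learning cost of minimax order $\sqrt{(A+k)T}$, up to logarithms. LARC attains this by checking forecasts against one another along a nearly linear number of pairs.

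### 5.1 Future Work

We do not know whether the optimal rate can be reached in polynomial time. We have not optimized the logarithms, and our lower bound does not address the additive term when $\Delta$ is large. Lemma 4.2 relies on the state being scalar, so a vector state would need a new argument.

## A Proofs

We use repeatedly that $L\ge16$, that $R\ge1/H$, and that $e^{-L}\le\delta/(10T)^4$.

### A.1 Proof of Lemma 3.4

Under any policy, $a_t$ is a function of $y_1,\dots,y_{t-1}$ and independent randomness. Thus

$$
\mathbb E\ell_{a_t}(z_t)=\mathbb E\ell_{a_t}(\tilde z_t)\le\mathbb Ef(\tilde z_t),
$$

with equality for $\pi_{\rm KF}$. This proves optimality and the identity.

The function $f$ is affine plus $\sum_i\kappa_i(x-x_i)_+$, where $\kappa_i\ge0$ and $\sum_i\kappa_i\le2$. For a Gaussian $X$, the derivative of $\mathbb E(X-x_i)_+$ with respect to the standard deviation lies in $[0,1/\sqrt{2\pi}]$. The Gaussians $z_t$ and $\tilde z_t$ have the same mean, and their variances differ by $\mathrm{Var}(z_t-\tilde z_t)$. Their standard deviations therefore differ by at most $\mathrm{Var}(z_t-\tilde z_t)/\sqrt{\mathrm{Var}(z_t)}$. ∎

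### A.2 A Good Event

**Lemma A.1.** *With probability at least $1-\delta/10$, the following all hold.*

- **(G1)** $\|\vec z_0\|_\infty\le\Lambda$, *and* $|m_t|,|y_t|\le\Lambda$ *for all* $t\le T$.
- **(G2)** $|\eta_t|,|v_t|\le R\sqrt{2L}$ *for all* $t\le T$.
- **(G3)** *If Algorithm 1 is run and* $2AN\le T$, *then* $1/2\le\hat\beta_a/|\beta_a|\le2$ *for all* $a$.

*Proof.* We have $\mathbb Em_t^2\le H^2$ and $\mathbb Ey_t^2\le2H^2$. By Markov's inequality, (G1) fails with probability at most $4TH^2/\Lambda^2\le\delta/50$. By Gaussian tails, (G2) fails with probability at most $4Te^{-L}$.

The variable $y_{2i}-y_{2i-1}$ is Gaussian with variance at least $2/H^2$, so its density is at most $H/2$. Outside an event of probability $\delta/20$, all these differences therefore have modulus at least $1/\Lambda$. With (G1), the numbers $\zeta_i=\log|y_{2i}-y_{2i-1}|$ then lie in an interval of length at most $L$.

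Condition on the latent path and noises, which are independent of the block assignment. The quantity $\log G_a-\log|\beta_a|$ is the mean of $N$ of the $\zeta_i$, sampled without replacement. By Lemma B.3, it is within $1/3$ of the overall mean $\bar\zeta$ for every $a$, except with probability $2Ae^{-L}$. Since $\max_a|\beta_a|=1$, we also get $|\max_a\log G_a-\bar\zeta|\le1/3$. As $e^{2/3}<2$, (G3) follows. The failure probabilities sum to less than $\delta/10$. ∎

On (G1) we have $|\ell_a(m_t)|\le2\Lambda$, so clipping a forecast can only reduce its error.

### A.3 Proof of Lemma 3.5

Let $p_t$ be the density of $\mathcal N(\ell_{a_t}(m_t),\beta_{a_t}^2\sigma_t^2)$, and let $\hat p_t$ be the posterior predictive density for $a_t$. Put

$$
Y=\sum_t\log\frac{p_t(r_t)}{\hat p_t(r_t)},\qquad \mathsf h_t^2=1-\int\sqrt{p_t\hat p_t}.
$$

**Step 1: from $Y$ to $\mathcal E$.** Given $\mathcal F_{t-1}$ and $a_t$, the mean of $\sqrt{\hat p_t(r_t)/p_t(r_t)}$ is $1-\mathsf h_t^2\le e^{-\mathsf h_t^2}$. Hence $\mathbb E\exp(\sum_t\mathsf h_t^2-Y/2)\le1$. So $\sum_t\mathsf h_t^2\le Y/2+L$, except with probability $e^{-L}$.

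Compare the masses that $p_t$ and $\hat p_t$ put below the median of $\hat p_t$. On (G1), this gives

$$
\sqrt2\,\mathsf h_t\ge\mathrm{TV}(p_t,\hat p_t)\ge\mathbb P\big(0\le\mathcal N(0,1)\le|e_t|/\sigma_t\big)\ge\tfrac13\min\{1,|e_t|/R\}.
$$

Therefore $\mathcal E\le9Y+18L$.

**Step 2: a nearby grid model.** Fix $\vec z_0$ with $\|\vec z_0\|_\infty\le\Lambda$. Round it and all true parameters toward zero to multiples of $\iota=\Lambda^{-4}$. This gives a grid model $\vartheta$ of order $k$.

We compare the joint laws of the agent's randomness, the latent path and the rewards, using the chain rule for relative entropy. The formula for Gaussian relative entropy gives

$$
\mathrm{KL}\big(\mathcal N(\mu,\sigma^2)\,\|\,\mathcal N(\mu',\sigma'^2)\big)\le7\,\frac{(\mu-\mu')^2+(\sigma-\sigma')^2}{\sigma^2}\qquad\text{if }|\sigma-\sigma'|\le\sigma/2 .
$$

For a state transition, the means differ by at most $\iota(1+kH+\sum_j|z_{t-j}|)$. The standard deviations differ by at most $\iota$, and $\sigma\ge1/H$. Averaged over $\vec z_0$ and the path, the transition contributes at most $70k^2H^4\iota^2$.

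For a reward given $z_t$ and $a_t$, the means differ by at most $\iota(1+|z_t|)$. The standard deviations differ by at most $2H\iota$, and $\sigma\ge H^{-2}$. The reward contributes at most $56H^6\iota^2$ on average.

The total is at most $126T^3H^6\iota^2\le\Lambda^{-2}$. By the inequalities of Pinsker and Jensen, the total variation distance between the two laws, integrated over these $\vec z_0$, is at most $1/\Lambda$. No property of the filter was used.

**Step 3: bounding $Y$.** Every grid model of order $k$ has the same prior weight $\varpi$. It has $2k+2A+3$ entries, each with at most $\Lambda^6$ possible values. So $\log(1/\varpi)\lesssim(A+k)L$.

Let $\mathbb Q$ be the law of the agent's randomness and the rewards under the prior mixture. For fixed $\vec z_0$, $e^Y$ is the likelihood ratio of the true law to $\mathbb Q$. The event $\{Y>\log(1/\varpi)+L\}$ thus has $\mathbb Q$-probability at most $\varpi e^{-L}$. Under $\vartheta$, its probability is then at most $e^{-L}$.

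By Step 2, the true probability that this event occurs together with (G1) is at most $e^{-L}+1/\Lambda$. Step 1 and Lemma A.1 complete the proof. ∎

### A.4 Proof of Lemma 3.6

Fix an action $a$. All sums run over the steps on which it is played. Let $\bar e_t$ be the value of $e_t$ before clipping. Let $\bar q_t=\|\Phi_t\|^2_{U_t^{-1}}$, where $U_t$ is the regularized Gram matrix of $a$ before step $t$.

Divide Lemma B.4 by $\beta_a^2$ and use $\lambda\|\theta_a\|^2/\beta_a^2\le R^2$. This gives

$$
\sum\frac{(\bar e_t+\eta_t)^2}{1+\bar q_t}\le\sum(b_t+\eta_t)^2+R^2 .
$$

With $\kappa_t=b_t-\bar e_t/(1+\bar q_t)$, the inequality rearranges to

$$
\sum\frac{\bar e_t^2}{1+\bar q_t}\le\sum b_t^2+\sum\frac{\bar q_t\eta_t^2}{1+\bar q_t}+2\sum\kappa_t\eta_t+R^2 .
$$

Apply Lemma B.1 with $\nu=1/(4R^2)$. Except with probability $e^{-L}$,

$$
2\sum\kappa_t\eta_t\le\frac14\sum\kappa_t^2+8R^2L\le\frac12\sum b_t^2+\frac12\sum\frac{\bar e_t^2}{1+\bar q_t}+8R^2L .
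$$

On (G1), Lemma B.2 gives $\sum\bar q_t/(1+\bar q_t)\le\sum\log(1+\bar q_t)\lesssim sAL$. With (G2), we obtain

$$
\sum\frac{\bar e_t^2}{1+\bar q_t}\lesssim\sum b_t^2+R^2sAL^2 .
$$

Finally, $\min\{1,x\}\le(x+\bar q_t)/(1+\bar q_t)$ for $x\ge0$. Apply this with $x=\bar e_t^2/R^2$ and sum over the actions. ∎

### A.5 Proof of Lemma 4.1

Condition on the entire latent path, all noises, and a warm-up for which (G3) holds. Only the coins remain random.

Fix a pair $(c,a)$. For any step $i$, put

$$
h_i=x_i(c)-x_i(a)=\theta^\top\phi_i,\qquad \theta=\Big(\frac{\mu_a}{\beta_a}-\frac{\mu_c}{\beta_c},\ \frac1{\beta_c},\ -\frac1{\beta_a}\Big)^\top .
$$

The vector $\theta$ is fixed, and $\lambda\|\theta\|^2\le R^2$. By Cauchy–Schwarz, it suffices to show that $\|\theta\|_V$ is at most the bracket in (3). This is clear for an empty record.

For a test $i$ of the pair, let $\chi_i=1$ if $a$ is played and $\chi_i=-1$ otherwise. Put $D_i(a')=y_i-x_i(a')$ for $a'\in\{c,a\}$. Both values are determined before the coin is tossed, and

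$$
D_i(a)-D_i(c)=h_i,\qquad D_i(a_i)=\frac{\hat\beta_{a_i}}{\beta_{a_i}}\,d_i .
$$

Let $\psi$ be the projection onto $[-2\tau,2\tau]$, and put $\bar\psi_i=\frac12[\psi(D_i(a))+\psi(D_i(c))]$. Call the test *wild* if $|D_i(a)|>2\tau$ or $|D_i(c)|>2\tau$.

Fix a starting time $t_0$, and consider the tests of the pair from $t_0$ onward. Each of the following statements fails with probability at most $e^{-L}$.

1. *Fewer than $2L$ wild tests are stored before the first reset.* By (G3), each wild test causes a reset with conditional probability at least $1/2$, and $2^{-2L}\le e^{-L}$.
2. *For every initial segment of these tests,*
$$
-\sum\omega_ih_i\bar\psi_i\chi_i\le\frac18\sum\omega_ih_i^2+16\tau^2L .
$$
This is Lemma B.1 with $\nu=1/(16\tau^2)$, since $(\omega_ih_i\bar\psi_i)^2\le4\tau^2\omega_ih_i^2$.

There are at most $T^3$ choices of pair and $t_0$. Both statements therefore hold for all choices, except with probability $2T^3e^{-L}\le\delta/10$.

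Now take a nonempty record, and let $t_0$ be its first stored step. All sums below run over its stored steps. Put

$$
Z=\|\theta\|_V^2=\lambda\|\theta\|^2+\sum\omega_ih_i^2,\qquad B=\|g_c\|_{V^{-1}}+\|g_a\|_{V^{-1}} .
$$

The matrix used at step $i$ is dominated by $V$, so $\omega_ih_i^2\le\omega_iq_iZ\le Z/(8L)$. By statement 1, the wild steps contribute at most $Z/4$ to $Z$.

A stored step has $|D_i(a_i)|\le2\tau$, and hence

$$
\chi_iD_i(a_i)=\tfrac12\big[\psi(D_i(a))-\psi(D_i(c))\big]+\chi_i\bar\psi_i .
$$

The product of $h_i$ with the square bracket is nonnegative, because $\psi$ is nondecreasing. It equals $h_i^2$ when the step is not wild. With statement 2, this gives

$$
\sum\omega_ih_i\chi_iD_i(a_i)\ge\frac12\Big(Z-R^2-\frac Z4\Big)-\frac Z8-16\tau^2L\ge\frac Z4-17\tau^2L .
$$

The left side equals

$$
\theta^\top\Big(\frac{\hat\beta_a}{\beta_a}g_a-\frac{\hat\beta_c}{\beta_c}g_c\Big)\le2B\sqrt Z .
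$$

Thus $Z\le8B\sqrt Z+68\tau^2L$, and so $\sqrt Z\le8B+9\tau\sqrt L=8B+36RL$. Together with Lemma A.1, this shows that (G1)–(G3) and (4) hold simultaneously with probability at least $1-\delta/5$. ∎

### A.6 Proof of Lemma 4.2

We first record what passing a level implies. Note that $S_0=\mathcal A$ at every step.

**Lemma A.2.** *Assume (4). Suppose step $t$ passes levels $0,\dots,j-1$, where $1\le j\le J+1$.*

1. *For all $a,a'\in S_j$, $\mathrm{gap}_a(x_t(a'))\le2\varepsilon_j$.*
2. *At $x=x_t(\hat a)$, we have $\mathrm{gap}_{\hat a}(x)\le\varepsilon_j/4$. Also $\ell_{\hat a}(x)-\ell_a(x)\ge3\varepsilon_j/4$ for every $a\notin S_j$.*

*Proof.* Let $\hat u=u_t(\hat a)$, $a'\in S_j$ and $x=x_t(a')$. For any action $a$, let $i\le j-1$ be the largest index with $a\in S_i$. Both $x_t(a)$ and $x$ are within $\varepsilon_i/16$ of the implied state of the hub used at level $i$. So they differ by at most $\varepsilon_{i+1}/4$.

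Either $i+1=j$ or $\hat u-u_t(a)>\varepsilon_{i+1}$. Since $|\beta_a|\le1$ and $\ell_a(x_t(a))=u_t(a)$,

$$
|\ell_a(x)-u_t(a)|\le\tfrac14\max\{\varepsilon_j,\ \hat u-u_t(a)\}.
$$

It follows that $f(x)\le\hat u+\varepsilon_j/4$. It also follows that $\ell_a(x)\ge\hat u-5\varepsilon_j/4$ for $a\in S_j$, and that $\ell_a(x)\le\hat u-3\varepsilon_j/4$ for $a\notin S_j$. When $a'=\hat a$, we have in addition $\ell_{\hat a}(x)=\hat u$. Both claims follow. ∎

Level $0$ has a single hub, so it accounts for fewer than $A$ pairs. Fix a level $1\le j\le J$, write $\varepsilon=\varepsilon_j$, and set

$$
I_a=\{x\in[-\Lambda^2,\Lambda^2]:\mathrm{gap}_a(x)\le2\varepsilon\}.
$$

By convexity, $I_a$ is a closed interval or is empty. If $(c,a)$ is tested at level $j$, then $c\in\mathcal C_j$, and $I_c$ meets $I_a$ by Lemma A.2(1). Since $J\lesssim L$, it suffices to show that each $I_a$ meets $I_c$ for only $O(L)$ hubs $c\in\mathcal C_j$.

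**Step 1: hubs are separated.** If hub $c$ was added at step $t$, call $o_c=x_t(c)$ its *origin*. By Lemma A.2(2), $\mathrm{gap}_c(o_c)\le\varepsilon/4$, so $o_c\in I_c$.

Suppose $c'$ was added after $c$. At that step $c\notin S_j$, so $\ell_{c'}-\ell_c\ge3\varepsilon/4$ at $o_{c'}$. At $o_c$, the same difference is at most $\varepsilon/4$. Subtracting gives

$$
(\beta_{c'}-\beta_c)(o_{c'}-o_c)\ge\varepsilon/2 . \tag{5}
$$

In particular, the origins of distinct hubs are at least $\varepsilon/4$ apart.

**Step 2: each $I_a$ contains $O(L)$ origins.** Let $o_c\in I_a$ be at distance at least $\varrho$ from both endpoints. The affine function $\ell_c-\ell_a$ is at most $2\varepsilon$ on $I_a$, and at least $-\varepsilon/4$ at $o_c$. Hence $|\beta_c-\beta_a|\le9\varepsilon/(4\varrho)$. By (5), any two such origins are at least $\varrho/9$ apart.

Consequently, at most 20 origins in $I_a$ have their distance to the nearer endpoint in $[\varrho,2\varrho]$. At most two have distance less than $\varepsilon/4$. Since $\varepsilon\ge1/\Lambda$, there are $O(L)$ dyadic values of $\varrho$ between $\varepsilon/4$ and $\Lambda^2$. This proves the claim for every action $a$.

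**Step 3: origins outside $I_a$.** Consider the hubs $c$ for which $I_c$ meets $I_a$ and $o_c$ lies to the right of $I_a$. Let $c^*$ be the one with the rightmost origin. The interval $I_{c^*}$ contains $o_{c^*}$ and a point of $I_a$, so it contains the origins of all these hubs. By Step 2 applied to $c^*$, there are $O(L)$ of them. The left side is symmetric. ∎

### A.7 Proof of Lemma 4.3

We work on the event that (G1)–(G3) and (4) hold.

**Step 1: counting runs.** Split the tests of each pair into *runs*, each ending at a reset or at the horizon. A reset at step $t$ implies $|e_t+\eta_t|>\tau/2=2R\sqrt L$. By (G2), it then implies $|e_t|>R$. So there are at most $\mathcal E$ resets. By Lemma 4.2, the number of runs is $\lesssim M$.

**Step 2: leverage within a run.** We have $\|\phi_t\|^2\le9\Lambda^2$ and $1/\lambda\le H^2\Lambda^4$. Lemma B.2 gives $\log\det(V/\lambda)\le3\log\Lambda^8=6L$. As $\omega_tq_t\le1$, the stored steps of a run satisfy

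$$
\sum\omega_tq_t\le2\sum\log(1+\omega_tq_t)\le12L .
$$

Call a test *heavy* if $\omega_t<1$. In that case $\omega_tq_t=1/(8L)$. Counting the possible final reset, a run has at most $96L^2+1$ heavy tests. Its other tests satisfy $\sum q_t\le12L+1$.

**Step 3: widths within a run.** Let $\mathcal E_{\rm run}$ be the part of $\mathcal E$ that comes from the steps of the run. For either action $a'$ of the pair,

$$
g_{a'}=\frac{\beta_{a'}}{\hat\beta_{a'}}\sum\omega_i\phi_i(e_i+\eta_i),
$$

where the sum is over the steps stored so far with $a_i=a'$.

A stored step has $|e_i|\le2\tau+R\sqrt{2L}\le10R\sqrt L$. By Cauchy–Schwarz,

$$
\Big\|\sum\omega_i\phi_ie_i\Big\|_{V^{-1}}^2\le\sum\omega_ie_i^2\le100R^2L\,\mathcal E_{\rm run}.
$$

For the noise, fix the pair, $a'$ and a starting time $t_0$. Apply Lemma B.2 to the vectors $\omega_i\phi_i$ on tests of the pair with $i\ge t_0$ and $a_i=a'$, and to zero vectors on other steps. These vectors are determined before $\eta_i$ is drawn. During a run that starts at $t_0$, their regularized Gram matrix is dominated by $V$. Therefore

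$$
\Big\|\sum\omega_i\phi_i\eta_i\Big\|^2_{V^{-1}}\le8R^2L .
$$

This holds for all choices at once, except with probability $2T^3e^{-L}\le\delta/10$.

By (3), the width of every test in the run satisfies $w_t^2\lesssim q_tR^2L(\mathcal E_{\rm run}+L)$. Different runs use disjoint steps, so the $\mathcal E_{\rm run}$ sum to at most $\mathcal E$. Steps 1 and 2 now give

$$
\sum_{\text{non-heavy tests}}w_t^2\lesssim R^2L^2(\mathcal E+LM)\lesssim R^2L^3M. \tag{6}
$$

**Step 4: gaps at $m_t$.** After the warm-up, let $j_t$ be the level of the test at step $t$, or $J+1$ if there is no test. Then $a_t\in S_{j_t}$, and

$$
\mathrm{gap}_{a_t}(m_t)\le2\varepsilon_{j_t}+2|e_t| .
$$

For $j_t\ge1$, this follows from Lemma A.2(1) and the Lipschitz property. For $j_t=0$, it holds because (G1) bounds every gap at $m_t$ by $4\Lambda=\varepsilon_0$. On a test, $\varepsilon_{j_t}<16w_t$. Otherwise $\varepsilon_{j_t}\le R/\sqrt T$.

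Call a step *exceptional* if it is in the warm-up, is a heavy test, or has $|e_t|>R$. By (6), the squared gaps of all other steps sum to $\lesssim R^2L^3M$. By Cauchy–Schwarz, those gaps sum to $\lesssim R\sqrt{L^3MT}$.

The number $n$ of exceptional steps is $\lesssim AL^3+L^2M+\mathcal E\lesssim L^2M$. Since $z_t-m_t=\eta_t-v_t$, (G2) bounds each of their gaps at $m_t$ by $\Delta+4R\sqrt{2L}$. Also $n\le\sqrt{nT}$, so $nR\sqrt L\lesssim R\sqrt{L^3MT}$. Altogether,

$$
\sum_t\mathrm{gap}_{a_t}(m_t)\lesssim R\sqrt{L^3MT}+L^2M\Delta. \tag{7}
$$

This includes the case $2AN\ge T$, in which every step is exceptional.

**Step 5: dynamic regret.** Put $\kappa_t=\beta_{\tilde a_t}-\beta_{a_t}\in[-2,2]$. Then

$$
\mathrm{gap}_{a_t}(z_t)-\mathrm{gap}_{\tilde a_t}(z_t)=\ell_{\tilde a_t}(z_t)-\ell_{a_t}(z_t)\le\mathrm{gap}_{a_t}(m_t)+\kappa_t\eta_t-\kappa_tv_t .
$$

Both $\sum\kappa_t\eta_t$ and $-\sum\kappa_tv_t$ are martingales, each in its own filtration, with conditionally $2R$-sub-Gaussian increments. By Lemma B.1, each is at most $2R\sqrt{2TL}$, except with probability $e^{-L}$. Adding (7) proves the bound. The total failure probability is less than $\delta/2$. ∎

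### A.8 Proof of Theorem 4.6

Take $\sigma_z=\sigma_r=1$, $\gamma_0=0$ and $\vec z_0=0$. It suffices to prove the bounds $\sqrt{AT}$ and $\sqrt{kT/\log T}$ separately.

**Dependence on $A$.** Set all $\gamma_j=0$ and all $\beta_a=1$. This is a stationary Gaussian bandit with variance 2, in which $\pi_{\rm KF}$ has zero regret. Theorem B.5, rescaled by $\sqrt2$, gives regret $\gtrsim\sqrt{AT}$ for some means in $[0,\sqrt2]$.

**Dependence on $k$.** Set all $\mu_a=0$. Give one action slope $1$ and all others slope $-1$. Let $\alpha=c_0/\sqrt{T\log T}$, where $c_0$ is a small absolute constant.

*The prior.* Draw $\gamma$ uniformly from $\{\pm\alpha\}^k$, conditioned on the event

$$
\sup_{|\zeta|=1}\Big|\sum_j\gamma_j\zeta^j\Big|\le\frac12 . \tag{8}
$$

Moving $\zeta$ to the nearest $T^2$-th root of unity changes the sum by at most $\pi\alpha\le1/4$. Apply Hoeffding's inequality to the real and imaginary parts at those roots. Before conditioning, (8) then fails with probability $p\le4T^{2-1/(64c_0^2)}$. For $c_0$ small enough, $\log\frac1{1-p}\le c_0^2/\log T=T\alpha^2$ for all $T\ge3$.

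By (8) and the maximum principle, $1-\sum_j\gamma_j\zeta^j$ has no zero in the closed unit disc, so the process is stable. The path $z=(z_1,\dots,z_T)$ solves $z=Gz+\xi$ for a Toeplitz matrix $G$ with $\|G\|_{\rm op}\le1/2$. Given $\gamma$, its covariance therefore has eigenvalues in $[4/9,4]$. In particular, the assumptions hold with $H=R=3$.

*Reward of the Kalman agent.* Here $\tilde z_t=m_t$, and the Kalman agent earns $\sum_t\mathbb E|m_t|$. Fix $\gamma$, and put

$$
\bar z_t=\sum_j\gamma_jz_{t-j},\qquad \bar y_t=\sum_j\gamma_jy_{t-j},\qquad n_t=\min\{k,t-1\},
$$

with $y_i=0$ for $i\le0$. Then

$$
\mathrm{Cov}(m_t,\bar y_t)=\mathrm{Cov}(z_t,\bar y_t)=\mathrm{Var}(\bar z_t)\ge\tfrac49n_t\alpha^2,\qquad \mathrm{Var}(\bar y_t)\le5n_t\alpha^2 .
$$

So the centered Gaussian $m_t$ has standard deviation at least $4\alpha\sqrt{n_t}/(9\sqrt5)$. Since $\sum_t\sqrt{n_t}\ge\sqrt k\,T/3$, the Kalman agent earns at least $\alpha\sqrt k\,T/20$.

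*Reward of any policy.* Expectations now include the prior. Let $X$ be the $T\times k$ matrix with entries $z_{t-j}$. Let $\boldsymbol\beta=(\beta_{a_t})_{t\le T}\in\{\pm1\}^T$ and $\bar\gamma=\mathbb E[\gamma\mid z]$.

The noise $\xi_t$ is independent of $a_t$, and $\boldsymbol\beta$ is independent of $\gamma$ given $z$. The expected reward of the policy is therefore

$$
\mathbb E[\boldsymbol\beta^\top X\gamma]=\mathbb E[\boldsymbol\beta^\top X\bar\gamma]\le\sqrt{T\;\mathbb E\|X\|_{\rm op}^2\;\mathbb E\|\bar\gamma\|^2}. \tag{9}
$$

The matrix $X$ is a submatrix of the $2T\times2T$ circulant generated by $z$ padded with zeros. Its norm is thus at most the largest modulus among $2T$ Fourier sums of $z$. Given $\gamma$, their real and imaginary parts are centered Gaussians with variance at most $4T$. Hence $\mathbb E\|X\|_{\rm op}^2\lesssim T\log T$.

Comparison with white noise bounds the mutual information:

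$$
I(\gamma;z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z\mid\gamma)\,\|\,\mathcal N(0,I)\big)=\frac12\sum_t\mathbb E\bar z_t^2\le2kT\alpha^2 .
$$

The expected relative entropy of the posterior with respect to the uniform law on $\{\pm\alpha\}^k$ is $I(\gamma;z)+\log\frac1{1-p}\le3kT\alpha^2$. Relative entropy with respect to a product law is at least the sum over its coordinates. Pinsker's inequality in each coordinate then gives $\mathbb E\|\bar\gamma\|^2\le6kT\alpha^4$.

So (9) is $\lesssim\alpha^2\sqrt k\,T\sqrt{T\log T}=c_0\alpha\sqrt k\,T$. For $c_0$ small enough, it is at most $\alpha\sqrt k\,T/40$. Averaged over the prior, the excess regret is then at least

$$
\frac{\alpha\sqrt k\,T}{40}=\frac{c_0}{40}\sqrt{\frac{kT}{\log T}} .
$$

Some $\gamma$ in the support attains at least this value. ∎

## B Auxiliary Theorems and Lemmas

**Lemma B.1** (Ville's inequality for the exponential supermartingale). *Let $X_t$ be adapted and conditionally $s_t$-sub-Gaussian, with $s_t$ predictable. Fix $\nu>0$. With probability at least $1-e^{-L}$, for all $n$,*

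$$
\sum_{t\le n}X_t\le\frac\nu2\sum_{t\le n}s_t^2+\frac L\nu .
$$

**Lemma B.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 10–11). *For vectors $x_t\in\mathbb R^d$, let $V_n=\lambda I+\sum_{t\le n}x_tx_t^\top$. Then*

$$
\sum_{t\le n}\log\big(1+\|x_t\|^2_{V_{t-1}^{-1}}\big)=\log\det(V_n/\lambda)\le d\log\Big(1+\frac{n\max_t\|x_t\|^2}{d\lambda}\Big).
$$

*Suppose also that $x_t$ is predictable, and that $\eta_t$ is adapted and conditionally $R$-sub-Gaussian. With probability at least $1-e^{-L}$, for all $n$,*

$$
\Big\|\sum_{t\le n}\eta_tx_t\Big\|^2_{V_n^{-1}}\le R^2\big(\log\det(V_n/\lambda)+2L\big).
$$

**Lemma B.3** (Hoeffding, 1963). *Sample $N$ values without replacement from a finite population contained in an interval of length $L$. The sample mean differs from the population mean by more than $x$ with probability at most $2\exp(-2Nx^2/L^2)$.*

**Lemma B.4** (Zhdanov & Kalnishkan, 2013). *For any sequence $(x_t,r_t)$, let $V_t$ be as in Lemma B.2, and let $\hat r_t=x_t^\top V_{t-1}^{-1}\sum_{i<t}r_ix_i$. Then*

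$$
\sum_{t\le n}\frac{(r_t-\hat r_t)^2}{1+\|x_t\|^2_{V_{t-1}^{-1}}}=\min_\theta\Big\{\sum_{t\le n}(r_t-x_t^\top\theta)^2+\lambda\|\theta\|^2\Big\}.
$$

**Theorem B.5** (Lattimore & Szepesvári, 2020, Theorem 15.2). *Let $A\ge2$ and $T\ge A-1$. For every policy, there is a unit-variance Gaussian bandit with means in $[0,1]^A$ on which the expected regret is at least $\sqrt{(A-1)T}/27$.*
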